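# Dimension-free quadratic loss estimation for a location parameter under pairwise constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X\sim N_p(\theta,I_p)$, where $\theta$ is restricted by linear inequalities that involve at most two components each. Signs, bounds and arbitrary partial orders are of this type. Let $r$ and $d$ be the risk and the degrees of freedom, at $\theta$, of the restricted least squares estimator $\delta_0$. The unbiased estimator of the loss $\|\delta_0-\theta\|^2$ has mean squared error at least $2p-8d$. We construct an estimator whose mean squared error is at most $C(1+d^{4/3}+d\sqrt r)$ at every feasible $\theta$, with $C$ an absolute constant. In the worst case over such constraints, this order is optimal for large $r$ and $r\le d\le r^{3/2}$. The bound fails if an inequality may involve three components. For univariate isotonic regression we obtain $Cr^{4/3}$. The loss is then estimated with vanishing relative error uniformly over all monotone means, and the minimax mean squared error over $[0,1]$-valued monotone means has order $p^{4/9}$. The general bound and the relative consistency extend, in probability, to all spherically symmetric laws with no atom at the centre, given a residual vector of dimension at least $\max(p,4)$.

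**Résumé.** Soit $X\sim N_p(\theta,I_p)$, où $\theta$ vérifie des inégalités linéaires portant chacune sur deux composantes au plus. Nous estimons le coût quadratique des moindres carrés contraints avec une erreur quadratique moyenne majorée par $C(1+d^{4/3}+d\sqrt r)$, où $r$ est leur risque et $d$ leur nombre de degrés de liberté. Cet ordre est optimal dans le pire des cas lorsque $r$ est grand et $r\le d\le r^{3/2}$.

**Key words:** Loss estimation; Order restrictions; Isotonic regression; Degrees of freedom; Minimaxity; Spherical symmetry.

**AMS 2020 Mathematics Subject Classification:** 62C20; 62F30; 62G08.

## 1. Introduction

This paper asks how accurately the loss of a restricted estimator can be recovered from the data. We observe $X=\theta+Z$, with $Z\sim N_p(0,I_p)$ and $\theta$ in a known closed convex set $K$. We call $K$ *pairwise* if it is an intersection, finite or not, of half-spaces $\alpha\theta_i+\beta\theta_j\le\kappa$. Nonnegativity of some components, monotonicity for any partial order and Lipschitz conditions on any design all define pairwise sets.

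The least squares, or maximum likelihood, estimator $\delta_0(X)$ is the projection of $X$ on $K$. Its risk and its degrees of freedom are
$$r=r(\theta)=E_\theta\|\delta_0(X)-\theta\|^2,\qquad d=d(\theta)=E_\theta[\operatorname{div}\delta_0(X)].$$
One always has $r\le d$. Under order restrictions, $d$ is the expected number of distinct fitted values. An estimator $\lambda$ of the loss of a rule $\delta$ is judged by
$$R(\lambda,\delta,\theta)=E_\theta\big[(\lambda(X)-\|\delta(X)-\theta\|^2)^2\big].$$

Without constraints, improvements on the unbiased loss estimator $\lambda^0$ of Stein (1981) were studied by Johnstone (1988), Lele (1993) and Fourdrinier and Wells (1995). The gains can be small: for $\delta=X$, Johnstone's correction lowers the risk $2p$ by less than $4$. Ouassou and Rachdi (2013) raised the question for a restricted parameter. They sought corrections $\lambda^0-h$ under nonnegativity constraints, first for normal and then for spherically symmetric observations.

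Strong constraints make the question more pressing. For a bounded monotone mean, the risk $r$ is $O(p^{1/3})$, whereas the error of $\lambda^0$ has order $p^{1/2}$. The noise in the unbiased estimator thus exceeds the quantity being estimated. Bellec and Zhang (2021) give an exact formula for the risk of $\lambda^0$. For isotonic regression, Meyer and Woodroofe (2000) bound the risk by $d$, and Bellec (2021) gives data-driven upper confidence bounds for the loss that adapt up to logarithmic factors. Shang (2026) determines the risk up to constants as a function of the unknown mean. We know of no earlier estimator of this loss with uniformly vanishing relative error, nor of a dimension-free bound like the one below.

In Section 2 we construct, for every pairwise $K$, a correction $h$ such that
$$R(\lambda^0-h,\delta_0,\theta)\le C\,(1+d^{4/3}+d\sqrt r)\qquad\text{for all }\theta\in K.\tag{1}$$
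Neither the dimension nor the number of constraints appears. The same $h$ corrects the unbiased loss estimator of every Lipschitz rule. For the simple order we improve (1) to $Cr^{4/3}$. We then show that (1) is sharp in the worst case when $r\le d\le r^{3/2}$, and that it fails for constraints on three components. We also find the minimax risks for bounded isotonic regression: $p^{4/9}$ in one variable, and $p^{3/4}$, up to a logarithmic factor, on a square grid. Section 3 treats spherically symmetric laws with a long enough residual vector. Auxiliary results are in the Appendix.

Several tools are borrowed. We split a Gaussian observation by adding noise, as in Tian (2020) and Oliveira et al. (2021). We use the accuracy of differences of unbiased loss estimators (Bellec and Zhang, 2021). We estimate the distance to a preliminary estimator by a quadratic statistic, as in Robins and van der Vaart (2006); see also Donoho and Nussbaum (1990). The main new ingredient is Lemma 2, which controls linear approximation of any pairwise set by its local Gaussian width. For ellipsoids, relations between these two notions are studied by Wei et al. (2020).

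## 2. The Gaussian framework

Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line. For a Lipschitz estimator $\delta$ put
$$\lambda^0_\delta=\|X-\delta\|^2+2\operatorname{div}\delta-p,\qquad S(\delta)=\langle Z,\delta-\theta\rangle-\operatorname{div}\delta,$$
and write $\lambda^0=\lambda^0_{\delta_0}$. Expanding the square gives
$$\lambda^0_\delta-\|\delta-\theta\|^2=\|Z\|^2-p-2S(\delta).\tag{2}$$
The Jacobian of $\delta_0$ is almost everywhere symmetric with eigenvalues in $[0,1]$, so $\operatorname{tr}[(\nabla\delta_0)^2]\le\operatorname{div}\delta_0$. Lemma 7 of the Appendix, applied to $\delta_0$ and to $X-2(\delta_0-\theta)$, yields
$$E_\theta S(\delta_0)^2\le 2d,\qquad 2p-8d\le R(\lambda^0,\delta_0,\theta)\le 2p.\tag{3}$$
In the spirit of Chatterjee (2014), we measure the size of $K$ near $a\in K$ by
$$\Phi(a)=E\sup_{u\in K-a}\big\{\langle Z,u\rangle-\tfrac12\|u\|^2\big\}.$$
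By Lemma 8, $d(a)/2\le\Phi(a)\le d(a)$.

### 2.1. Loss estimation for the maximum likelihood estimator

Let $G_0,G_1,G_2$ be independent $N_p(0,I_p)$ vectors, independent of $X$, with average $\bar G$. The vectors $Y_j=X+\sqrt3\,(G_j-\bar G)$ are independent $N_p(\theta,3I_p)$. Put $A=\delta_0(Y_0)$. Given a square integrable statistic $\hat Q=\hat Q(A,Y_1,Y_2)$, define
$$h(X)=E\big[\|X-A\|^2+2\operatorname{div}\delta_0(Y_0)-p-\hat Q\ \big|\ X\big].\tag{4}$$
The expectation is over the $G_j$ only, so $h$ is a nonrandomized statistic. The first lemma reduces our problem to the estimation of $\|A-\theta\|^2$.

**Lemma 1.** *For every closed convex $K$, every $\theta\in K$ and every Lipschitz $\delta$,*
$$R(\lambda^0_\delta-h,\delta,\theta)\le 4E_\theta\big(\hat Q-\|A-\theta\|^2\big)^2+80d+8E_\theta S(\delta)^2 .$$

*Proof.* Given the $G_j$, $A$ is a Lipschitz function of $X$. By (2),
$$h(X)-(\|Z\|^2-p)=E\big[\|A-\theta\|^2-\hat Q-2S(A)\ \big|\ X\big].$$
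Lemmas 7 and 8 give $ES(A)^2\le3r+2d\le5d$. The left side therefore has second moment at most $2E(\hat Q-\|A-\theta\|^2)^2+40d$. Now apply (2) to $\delta$. □

The next lemma is the only place where the pairwise structure is used.

**Lemma 2.** *Let $K$ be pairwise, $a\in K$ and $\tau>0$. Let $\xi$ be a random vector with finitely many values, all in $K-a$, and let $m=E\|\xi\|^2$. There is a linear subspace $H$ such that*
$$\dim H\le m/\tau^2,\qquad E\operatorname{dist}^2(\xi,H)\le C_0\,\tau\,(\Phi(a)+m),\qquad C_0=4000 .$$

*Proof.* We double the variables, as Hochbaum et al. (1993) do for integer programs. For a signed index $j=(i,\pm)$ put
$$\xi_j=\max(\pm\xi_i,0),\qquad Z_j=\pm Z_i,\qquad s_j=(E\xi_j^2)^{1/2}.$$
On $V=\{j:s_j>0\}$ let $f_j=\xi_j/s_j$, and define
$$\rho(j,l)=\tfrac12E|f_j^2-f_l^2|=E(f_j^2-f_l^2)_+,\qquad \mu(B)=\sum_{j\in B}s_j^2 .$$
Then $\rho$ is a pseudometric and $\mu(V)=m$. Opposite indices $(i,+)$ and $(i,-)$ in $V$ are at distance $1$. Let $B(j,t)$ denote the open ball of radius $t$, and let $\mathcal G$ be the set of 1-Lipschitz functions $g:V\to[-1,1]$.

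*Step 1: $K-a$ contains an image of $\mathcal G$.* For $g\in\mathcal G$ put $w_j=s_j(3+g_j)$ on $V$, and $w_j=0$ elsewhere. We claim that, for $\alpha,\beta,\kappa\ge0$,
$$\alpha\xi_j\le\beta\xi_l+\kappa\ \text{ a.s.}\quad\Longrightarrow\quad\alpha w_j\le\beta w_l+6\kappa.\tag{5}$$
Let $x=\alpha s_j$ and $y=\beta s_l$. Minkowski's inequality gives $x\le y+\kappa$, which settles the case $xy=0$. Otherwise
$$x(f_j-f_l)_+\le(y-x)_+f_l+\kappa .$$
Multiply by $f_j+f_l$ and take expectations. The Cauchy–Schwarz inequality gives $x\rho(j,l)\le2(y-x)_++2\kappa$. Hence
$$\alpha w_j-\beta w_l=x(g_j-g_l)+(x-y)(3+g_l)\le2\kappa+2(y-x)_++(x-y)(3+g_l).$$
This is at most $2\kappa$ if $y\ge x$, and at most $6\kappa$ if $y<x$. So (5) holds.

The set $K-a$ contains $0$. It is therefore defined by inequalities $\alpha\epsilon u_i-\beta\epsilon'u_{i'}\le\kappa$, with $\alpha,\beta,\kappa\ge0$ and signs $\epsilon,\epsilon'$. Each of them implies
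$$\alpha\xi_{(i,\epsilon)}\le\beta\xi_{(i',\epsilon')}+\kappa,\qquad\beta\xi_{(i',-\epsilon')}\le\alpha\xi_{(i,-\epsilon)}+\kappa.$$
Apply (5) to both and add. This shows that the vector $v_i=(w_{(i,+)}-w_{(i,-)})/12$ belongs to $K-a$. Since $\|v\|^2\le m/9$, the definition of $\Phi$ gives
$$W:=E\sup_{g\in\mathcal G}\sum_{j\in V}Z_js_jg_j\le12(\Phi(a)+m).\tag{6}$$

*Step 2: construction of $H$.* Let
$$b_j=\max\{t\in[0,1]:\mu(B(j,t))\le\tau^2\}.$$
By inclusion of balls, $j\mapsto b_j$ is 1-Lipschitz. If $b_j<1$, the closed ball of radius $b_j$ about $j$ has mass greater than $\tau^2$.

Examine the indices with $b_j<1$ in increasing order of $b_j$, and keep an index if its closed ball misses those already kept. At most $m/\tau^2$ indices are kept. Each $j$ with $b_j<1$ is within $2b_j$ of a kept index $\pi(j)$.

Put $\hat\xi_j=s_jf_{\pi(j)}$ for these $j$, and $\hat\xi_j=0$ for all other signed indices. Since $E(f_j-f_l)^2\le2\rho(j,l)$, we have $E(\xi_j-\hat\xi_j)^2\le4s_j^2b_j$ for every $j\in V$. The vector $(\hat\xi_{(i,+)}-\hat\xi_{(i,-)})_i$ is a fixed linear function of the kept variables $f_l$. It thus lies in a subspace $H$ with $\dim H\le m/\tau^2$, and
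$$E\operatorname{dist}^2(\xi,H)\le8\sum_{j\in V}s_j^2b_j.\tag{7}$$

*Step 3: comparison with $W$.* When $b_j>0$, choose $t_j\in(0,b_j]$ maximizing $t/\sqrt{\mu(B(j,t))}$. The maximum is attained because the denominator is a positive, left-continuous step function. With $\mu_j=\mu(B(j,t_j))$, comparison with $t=b_j$ and with $t=t_j/4$ gives
$$t_j\ge b_j\sqrt{\mu_j}/\tau,\qquad\mu(B(j,t_j/4))\ge\mu_j/16.\tag{8}$$

Examine these indices in decreasing order of $t_j$, and select $j$ unless it lies in $B(l,t_l)$ for an already selected $l$. The selected balls cover $\{j:b_j>0\}$. Distinct selected centres satisfy $\rho(j,l)\ge\max(t_j,t_l)$.

For selected $j$, the functions $g^j=(t_j/2-\rho(\cdot,j))_+$ have disjoint supports. If $j'$ and $l'$ lie in the supports of $g^j$ and $g^l$, with $j\neq l$, then
$$g^j(j')+g^l(l')\le\rho(j,l)-\rho(j,j')-\rho(l,l')\le\rho(j',l').$$
Hence every signed sum $\sum\pm g^j$ belongs to $\mathcal G$.

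No support contains two opposite indices. By (8), the variable $\sum_lZ_ls_lg^j(l)$ is therefore centred normal with standard deviation at least $t_j\sqrt{\mu_j}/16$. Choosing the best signs, we obtain
$$W\ge\frac{\sqrt{2/\pi}}{16}\sum_{j\text{ selected}}t_j\sqrt{\mu_j}\ \ge\ \frac{\sqrt{2/\pi}}{16\tau}\sum_{j\text{ selected}}b_j\mu_j\ \ge\ \frac1{41\tau}\sum_{l\in V}s_l^2b_l .$$
The last step uses $b_l\le2b_j$ on $B(j,t_j)$. Together with (6) and (7), this proves the lemma. □

By duality, this average statement becomes a uniform one.

**Lemma 3.** *Let $K$ be pairwise, $a\in K$, $F=1+\Phi(a)$ and $F^{2/3}\le\omega\le F$. There is a symmetric matrix $M=M(a,\omega)$, Borel in $(a,\omega)$, such that $0\preceq M\preceq I_p$ and*
$$\operatorname{tr}M\le CF\sqrt\omega,\qquad u^t(I_p-M)u\le\tfrac14F^{1/2}\omega^{-3/4}(\omega+\|u\|^2)\quad\text{for all }u\in K-a.$$

*Proof.* Put $\epsilon=\frac18F^{1/2}\omega^{-3/4}$, $\tau=\epsilon\omega/(C_0F)$ and
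$$\psi(M,u)=\epsilon\tau^2\operatorname{tr}M+u^t(I_p-M)u-\epsilon\omega-2\epsilon\|u\|^2 .$$
For $\xi$ as in Lemma 2, the orthogonal projection $P$ on $H$ satisfies
$$E\psi(P,\xi)\le\epsilon m+\frac{\epsilon\omega}F(\Phi(a)+m)-\epsilon\omega-2\epsilon m\le0.$$
The function $\psi$ is affine in $M$, which ranges over a compact convex set. By the minimax theorem, for every finite subset of $K-a$ some $M$ makes $\psi(M,\cdot)\le0$ on that subset. By compactness, some $M$ does so on all of $K-a$.

This gives the second inequality. Taking $u=0$ gives $\operatorname{tr}M\le\omega/\tau^2=64C_0^2F\sqrt\omega$. Finally, since $\Phi$ is continuous, the nonempty compact set of solutions $M$ has closed graph in $(a,\omega)$. It therefore admits a Borel selection. □

We can now define the estimator. Write
$$Q_M(y)=(y-A)^tM(y-A)-3\operatorname{tr}M .$$
With $F=1+\Phi(A)$ and $\omega_0=F^{2/3}$, set
$$Q_1=Q_{M(A,\omega_0)}(Y_1),\qquad\omega=\min\{F,\max(\omega_0,Q_1)\},\qquad\hat Q=Q_{M(A,\omega)}(Y_2).$$
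The first stage finds the order of magnitude of $\|A-\theta\|^2$, and the second is tuned to it. Let $h$ be given by (4), and let $\lambda^*=\lambda^0-h$.

**Theorem 1.** *For every $p$, every pairwise $K\subset\mathbb R^p$ and every $\theta\in K$,*
$$R(\lambda^*,\delta_0,\theta)\le C\big(1+d^{4/3}+d\sqrt r\big).$$
*In particular, $R(\lambda^*,\delta_0,\theta)\le C(1+d)^{3/2}$.*

*Proof.* Let $u=\theta-A\in K-A$ and $x=\|u\|^2$. Lemma 8 gives $Ex\le3r$, $\operatorname{Var}x\le36r$ and $F\le1+13d+x$. On $\{x>6r\}$ we have $x\le2(x-Ex)$. On $\{x\le6r\}$, the same lemma gives $x\le12\Phi(\theta)\le156\Phi(A)+x/2$. Therefore
$$EF^2\le C(1+d)^2,\qquad E[x^21_{[x>6r]}]\le144r,\qquad x\le312F\ \text{ on }\{x\le6r\}.\tag{9}$$

We now condition on $A$, writing $E_A$ and $\operatorname{Var}_A$. For fixed $0\preceq M\preceq I_p$ and $j=1,2$,
$$E_AQ_M(Y_j)=u^tMu,\qquad\operatorname{Var}_AQ_M(Y_j)\le12x+18\operatorname{tr}M.\tag{10}$$
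By Lemma 3,
$$(3x-\omega_0)/4\le E_AQ_1\le x,\qquad\operatorname{Var}_AQ_1\le C(x+\omega_0^2).$$
Hence $E_A\omega\le C(x+\omega_0)$. With $B=x+F^{4/3}+F\sqrt x$, it follows that $F\,E_A\sqrt\omega\le CB$.

Since $Y_2$ is independent of $(A,\omega)$, (10) gives
$$E_A(\hat Q-x)^2\le CB+E_A\beta^2,\qquad\beta=u^t(I_p-M(A,\omega))u\in[0,x].$$
Suppose that $x\le6r$, so that $x\le312F$. There are two cases.

- If $\omega\ge x/312$, Lemma 3 gives $\beta^2\le CF\sqrt\omega$.
- If $\omega<x/312$, then $\omega<F$, so $\omega_0<x/4$ and $Q_1<x/4$. The first inequality implies $E_AQ_1\ge x/2$. By Chebyshev's inequality, this case has conditional probability at most $16\operatorname{Var}_A(Q_1)/x^2$.

Thus $E_A\beta^2\le CB$ when $x\le6r$. Using (9) and the Cauchy–Schwarz inequality,
$$E(\hat Q-x)^2\le C\,EB+144r\le C(1+d^{4/3}+d\sqrt r).$$
Lemma 1 and (3) complete the proof. □

**Remark 1.** By (3), $R(\lambda^*,\delta_0,\theta)/R(\lambda^0,\delta_0,\theta)\to0$ whenever $p\to\infty$ and $d=o(p^{2/3})$. In particular, $\lambda^*$ dominates $\lambda^0$ if $p$ is large and $\sup_Kd\le cp^{2/3}$. Moreover, the loss has variance at most $4r$. Hence $\lambda^*/\|\delta_0-\theta\|^2\to1$ in probability whenever $d/r^{3/2}\to0$.

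### 2.2. Loss estimation for a general estimator

The correction $h$ estimates the term $\|Z\|^2-p$ in (2), which does not involve $\delta$. It can therefore be used unchanged for other rules, such as $\delta_0+g$.

**Corollary 1.** *Let $K$ be pairwise and let $h$ be as in Theorem 1. For every Lipschitz $\delta$ and every $\theta\in K$,*
$$R(\lambda^0_\delta-h,\delta,\theta)\le C(1+d^{4/3}+d\sqrt r)+8E_\theta\big[\|\delta-\theta\|^2+\operatorname{tr}\{(\nabla\delta)^2\}\big].$$

*Proof.* Insert the last display of the preceding proof in Lemma 1, and use Lemma 7. □

### 2.3. The simple order

Let $K=\{\theta_1\le\dots\le\theta_p\}$. Here the matrix $M$ can be chosen explicitly, and the bound improves.

For a dyadic interval $I=\{q2^l+1,\dots,(q+1)2^l\}$, let $3I$ be its union with its two neighbours of the same length. Given $a\in K$, call $I$ *flat* if $3I\subset\{1,\dots,p\}$ and the oscillation of $a$ on $3I$ is at most $|I|^{-1/2}$. The maximal flat intervals, together with the remaining singletons, form a partition $\mathcal P(a)$ of $\{1,\dots,p\}$. Let $N(a)$ be its cardinality.

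Cut each $I\in\mathcal P(a)$ into $\min(J,|I|)$ intervals whose lengths differ by at most one. Let $P_{a,J}$ be the orthogonal projection on the vectors that are constant on these pieces. Its rank is at most $JN(a)$.

**Lemma 4.** *For all $a\in K$, $u\in K-a$ and integers $J\ge1$,*
$$\|u-P_{a,J}u\|^2\le C(N(a)+\|u\|^2)/J.$$
*Moreover, $N(a)\ge\log p$ and $cN(a)\le r(a)\le d(a)\le CN(a)$.*

*Proof.* The proof is given in the Appendix.

Let $\lambda^\uparrow=\lambda^0-h$, where $h$ is given by (4) with $\hat Q=Q_{P_{A,J}}(Y_1)$ and $J=\lceil N(A)^{1/3}\rceil$.

**Theorem 2.** *For every $p\ge2$ and every nondecreasing $\theta\in\mathbb R^p$,*
$$R(\lambda^\uparrow,\delta_0,\theta)\le C\,r(\theta)^{4/3}.$$
*Consequently, for $0<\epsilon\le1$,*
$$\sup_{\theta\in K}P_\theta\left(\left|\frac{\lambda^\uparrow}{\|\delta_0-\theta\|^2}-1\right|>\epsilon\right)\le\frac C{\epsilon^2(\log p)^{2/3}}.\tag{11}$$

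*Proof.* We keep the notation of the proof of Theorem 1. Lemma 4 gives $cF\le N(A)\le CF$. By (10), $\operatorname{Var}_A\hat Q\le C(x+F^{4/3})$. The conditional bias is at most $x$ in absolute value. When $x\le6r$ it is at most $CF^{2/3}$, by (9) and Lemma 4.

Hence (9) gives $E(\hat Q-x)^2\le C(1+d)^{4/3}$. Since $1+d\le Cr$ by Lemma 4, the first claim follows from Lemma 1.

The loss is below $r/2$ with probability at most $16/r$. Markov's inequality and $r\ge c\log p$ then give (11). □

**Remark 2.** Take $\epsilon=(\log p)^{-1/4}$, and consider the ball centred at $\delta_0$ with squared radius $\lambda^\uparrow_+/(1-\epsilon)$. Its coverage tends to one, and the ratio of its radius to the realized error $\|\delta_0-\theta\|$ tends to one in probability. Both statements hold uniformly over all monotone means.

### 2.4. Lower bounds and minimax rates

For $\Theta\subset K$ put
$$\mathcal R(\Theta)=\inf_\lambda\sup_{\theta\in\Theta}R(\lambda,\delta_0,\theta).$$
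We use the classical method of random signs (Ingster and Suslina, 2003), with a change of measure as in Brown and Low (1996). The perturbations are placed at positions that the data cannot locate.

**Lemma 5.** *Let $N,J,n$ be positive integers, and let $\eta>0$ satisfy $n\eta^2\le1$ and $Nn\eta^4\le J$. Let $H_1,\dots,H_N$ be mutually orthogonal subspaces. Suppose that $H_b$ contains an orthonormal family $(e_{blq})_{l\le J,\,q\le n}$, and vectors $(v_{bl})_{l\le J}$ of norm at most $1$ that are orthogonal to this family. If, for some $\theta^0$, the set $\Theta$ contains all the points*
$$\theta^0+\sum_{b=1}^N\Big(v_{bl_b}+\eta\sum_{q=1}^n\epsilon_{bq}e_{bl_bq}\Big),\qquad 1\le l_b\le J,\quad\epsilon_{bq}\in\{-1,0,1\},$$
*then*
$$\sqrt{\mathcal R(\Theta)}\ge cNn\eta^2-C\big(N+\sup\nolimits_\Theta d\big)^{1/2}.$$

*Proof.* Given $\lambda$, put $\tilde Q=\|X-\theta^0\|^2-p-\lambda^0+\lambda$ and $Q=\|\theta-\theta^0\|^2$. By (2),
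$$\tilde Q-Q=(\lambda-\|\delta_0-\theta\|^2)+2S(\delta_0)+2\langle Z,\theta-\theta^0\rangle.$$
Consider two priors on $\Theta$ under which $Q$ has means $q_0$ and $q_1$. Let $\Lambda$ be the likelihood ratio of the two marginal laws of $X$. We have
$$q_1-q_0=E_1(q_1-\tilde Q)+E_0[\Lambda(\tilde Q-q_0)].$$
The Cauchy–Schwarz inequality and (3) then give
$$|q_1-q_0|\le C\,(E_0\Lambda^2)^{1/2}\Big\{\sup_\Theta R(\lambda,\delta_0,\cdot)+\sup_\Theta d+\max_{i=0,1}(q_i+\operatorname{Var}_iQ)\Big\}^{1/2}.\tag{12}$$

Under both priors, take the $l_b$ independent and uniform. Take $\epsilon_{bq}=0$ under the first prior, and independent symmetric signs under the second. Then $q_1-q_0=Nn\eta^2$, $q_i\le2N$ and $\operatorname{Var}_iQ\le N$.

It remains to bound $E_0\Lambda^2$. Assume $\theta^0=0$, by translation. Then $\Lambda$ is a product of independent factors
$$\Lambda_b=\sum_{l=1}^Jw_l\prod_{q=1}^ne^{-\eta^2/2}\cosh(\eta\langle X,e_{blq}\rangle),\qquad w_l=\phi_l\Big/\sum_{l'}\phi_{l'} .$$
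Here $\phi_l$ is the density, when $l_b=l$, of the projection of $X$ on the span of $v_{b1},\dots,v_{bJ}$, evaluated at that projection.

Under the first prior, the $J$ products are independent of each other and of the weights. Each has mean $1$ and variance $\cosh^n(\eta^2)-1\le n\eta^4$. By convexity of $t\mapsto1/t$,
$$E_0\sum_lw_l^2\le J^{-3}\sum_{l,l'}\int\frac{\phi_l^2}{\phi_{l'}}=J^{-3}\sum_{l,l'}e^{\|v_{bl}-v_{bl'}\|^2}\le\frac{e^4}J .$$
So $E_0\Lambda^2\le(1+e^4n\eta^4/J)^N\le\exp(e^4)$, and (12) gives the result. □

We apply the lemma three times, with one construction. Take $N$ disjoint *blocks* of $\gamma^{-2}$ coordinates each. Divide each block into ordered *layers*, each layer into *cells*, and each cell into three ordered *slices* of $\nu$ coordinates. In every block, select $J$ layers, and $n$ cells in each selected layer.

The vector $v_{bl}$ is supported on block $b$. It equals $0$ below the $l$th selected layer and $\gamma$ above it. On the slices of every cell of that layer it equals $\gamma(\frac14,\frac12,\frac34)$. The vector $\eta e_{blq}$ equals $\frac\gamma{12}(1,-2,1)$ on the slices of the $q$th selected cell of that layer, and $0$ elsewhere. Thus
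$$\eta^2=\nu\gamma^2/24 .$$
The conditions of Lemma 5 on norms and orthogonality hold. Within a block, every perturbed vector has values in $[0,\gamma]$. It is nondecreasing from layer to layer, and from slice to slice inside a cell.

**Theorem 3.** *(a) There is an absolute constant $r_0$ with the following property. If $r_0\le\bar r\le\bar d\le\bar r^{3/2}$, then in a suitable dimension there is a set $K$, defined by bounds and order restrictions, such that*
$$\sup_Kr\le2\bar r,\qquad\sup_Kd\le C\bar d,\qquad\mathcal R(K)\ge c\,\bar d\sqrt{\bar r}.$$

*(b) For every large $n$ there is a polytope $K\subset\mathbb R^{2n}$, defined by inequalities involving at most three components each, such that*
$$\sup_Kd\le C\log n,\qquad\mathcal R(K)\ge c(\log n)^2 .$$

*Proof.* (a) Take $J=\lfloor\bar r^{3/4}\bar d^{-1/2}\rfloor$, $n=\lceil\bar r/J^3\rceil$ and $N=nJ^3$. Since $1\le J^4\le\bar r$, we have $n\ge J$ and $\bar r\le N\le2\bar r$. Give each block $J$ layers of $n$ cells, with $\nu=1$. Then $\gamma^{-2}=3nJ$ and $\eta^2=1/(72nJ)$.

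Let $K$ consist of the $[0,\gamma]$-valued vectors that are nondecreasing from layer to layer in each block. Its squared diameter is $N$, so $r\le N$.

Next, $d\le E\sup_{v\in K}\langle Z,v\rangle$. In one block, an extreme point is $\gamma$ times the indicator of some top layers together with a subset of the next layer. The full layers contribute at most $2\gamma\sqrt{3nJ}$ to the expected supremum, by Doob's inequality. The subset contributes at most
$$\gamma\,E\max_l\sum_{i\in\text{layer }l}|Z_i|\le\gamma\,(3n+\sqrt{3nJ}).$$
Therefore
$$d\le5N\sqrt{n/J}=5N^{3/2}/J^2\le C\bar d.$$
Lemma 5, with $\theta^0=0$, gives $\sqrt{\mathcal R(K)}\ge(cN-CN^{3/4})/J$. Since $N^2/J^2\ge\bar d\sqrt{\bar r}$, the claim follows for large $r_0$.

(b) Let $\gamma^2=\log n$. Let $K$ be the set of $(y,t)\in\mathbb R^{2n}$ such that, with $t_0=0$,
$$y_i\ge0,\qquad t_i=t_{i-1}+y_i/n,\qquad t_n\le\gamma/n .$$
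Its vertices are $0$ and points $v_1,\dots,v_n$ with $\log n\le\|v_i\|^2\le\log n+1$ and $\langle v_i,v_j\rangle\le1$ for $i\ne j$. Hence $d\le E\max_i\langle Z,v_i\rangle_+\le C\log n$.

Apply (12), with $\theta^0=0$, to the point mass at $0$ and the uniform prior on the $v_i$. Here
$$E_0\Lambda^2=n^{-2}\sum_{i,j}e^{\langle v_i,v_j\rangle}\le2e .$$
So $\log n\le C(\mathcal R(K)+\log n)^{1/2}$, which proves (b). □

**Remark 3.** In the range of part (a), $\bar d^{4/3}\le\bar d\sqrt{\bar r}$, so the lower bound matches Theorem 1. For $\bar d=\bar r$, the example has $\sup_Kd\le Cp^{2/3}$ and $\mathcal R(K)\ge cp$. The threshold $p^{2/3}$ of Remark 1 therefore cannot be raised. For $\bar d=\bar r^{3/2}$, and also in part (b), no loss estimator has a maximum risk of smaller order than that of $\lambda\equiv0$.

**Theorem 4.** *The following hold for all large $p$.*

*(a) If $K$ is the simple order cone and $\Theta=K\cap[0,1]^p$, then*
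$$cp^{4/9}\le\mathcal R(\Theta)\le Cp^{4/9}.$$

*(b) If $p=m^2$ and $K$ is the set of $[0,1]$-valued $m\times m$ arrays that are nondecreasing in each index, then*
$$cp^{3/4}\le\mathcal R(K)\le Cp^{3/4}(\log p)^{3/2}.$$

*In both cases the unbiased estimator has risk $(2+o(1))p$ throughout the parameter set.*

*Proof.* (a) On $\Theta$ one has $r\le Cp^{1/3}$ (Meyer and Woodroofe, 2000; Zhang, 2002). Theorem 2 gives the upper bound, and Lemma 4 gives $d\le Cp^{1/3}$.

For the lower bound, take $J=\lfloor(p/3)^{1/9}\rfloor$ and $N=J^3$ consecutive blocks. Each has $J$ consecutive layers of one cell, with $\nu=J^5$. Then $\gamma^{-2}=3J^6$ and $\eta^2=1/(72J)$. Let $\theta^0$ equal $(b-1)\gamma$ on block $b$, and $1$ on the unused final coordinates. Lemma 5 applies with $n=1$, and gives $\sqrt{\mathcal R(\Theta)}\ge cp^{2/9}-Cp^{1/6}$.

(b) We first show that $d\le Cm\log m$. We have $d\le E\max_D\sum_{i\in D}Z_i$, where $D$ ranges over the upper sets of the grid. Enlarging the grid does not decrease this expectation, so we may assume that $m$ is a power of $2$.

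Let $D_l$ be the union of the dyadic squares of side $m2^{-l}$ contained in $D$. There are at most $4^{2^l}$ possible sets $D_l$, and $D_l$ determines $D_{l-1}$. On each increasing diagonal, at most one square of level $l-1$ meets both $D$ and its complement. Hence $|D_l\setminus D_{l-1}|\le4m^22^{-l}$. By the Gaussian maximal inequality, each level contributes at most $4m$ to the expected maximum. This proves the bound on $d$, and Theorem 1 gives the upper bound.

For the lower bound, take $J=\lfloor(m/6)^{1/4}\rfloor$. In the lower corner of the grid place a $J^2\times J^2$ array of square blocks, so that $N=J^4$. Each block is a $2J\times2J$ array of square cells of side $3J$. The layers are the antidiagonals of cells, and the slices of a cell are three strips of width $J$. At least $J$ layers have $n=J$ cells or more. Here $\gamma=1/(6J^2)$ and $\eta^2=1/(288J^2)$.

Let $\theta^0$ equal $(b_1+b_2)\gamma$ on the block $(b_1,b_2)$, for $0\le b_1,b_2<J^2$, and $1$ outside the blocks. All the points of Lemma 5 then belong to $K$, and
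$$\sqrt{\mathcal R(K)}\ge cp^{3/8}-Cp^{1/4}\sqrt{\log p}.$$
The last assertion of the theorem follows from (3). □

## 3. The spherically symmetric framework

Suppose now that $(X,U)$ is spherically symmetric about $(\theta,0)$, with no atom at that point, and that $\dim U=k\ge\max(p,4)$. The radial law is unknown, and no moment or unimodality condition is imposed.

Split $U=(U',U'')$ into parts of dimensions $k'=\lfloor k/2\rfloor$ and $k''=k-k'$, and put $\hat\sigma^2=\|U'\|^2/k'$. The next lemma transfers Gaussian probability bounds to this model.

**Lemma 6.** *For each $\alpha\in(0,1)$ there is $C_\alpha$, depending only on $\alpha$, such that for every jointly Borel family $(B_\sigma)_{\sigma>0}$ of subsets of $\mathbb R^p$,*
$$P(X\in B_{\hat\sigma})\le\alpha+C_\alpha\sup_{\sigma>0}P(\theta+\sigma Z\in B_\sigma).$$

*Proof.* Let $m=p+k''$ and $T=(\|X-\theta\|^2+\|U''\|^2)/\hat\sigma^2$. Let $f_n$ denote the $\chi^2_n$ density. Given $(\hat\sigma,T)$, the vector $(X-\theta,U'')/\hat\sigma$ is uniform on the sphere of radius $\sqrt T$. The conditional density of $(X-\theta)/\hat\sigma$ with respect to $N_p(0,I_p)$ is therefore
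$$f_{k''}(T-\|z\|^2)/f_m(T).$$
Since $k''\ge\max(2,m/3)$, the numerator is at most $C/\sqrt m$.

Whatever the radial law, $T/m$ has the Fisher distribution with $(m,k')$ degrees of freedom, and $k'\ge m/6$. So there is $b_\alpha$ such that $y=\log(T/m)$ satisfies $|y|\le b_\alpha/\sqrt m$ with probability at least $1-\alpha$. On this event, Stirling's formula gives
$$f_m(T)=f_m(m)\exp\{-y-\tfrac m2(e^y-1-y)\}\ge c_\alpha/\sqrt m .$$
The conditional density is then bounded by a constant $C_\alpha$, and integration gives the result. □

Let $\lambda^*_\sigma(x)$ be $\sigma^2$ times the estimator of Theorem 1 for the set $K/\sigma$, evaluated at $x/\sigma$. The selection in Lemma 3 can be made jointly Borel in $\sigma$, by the same closed graph argument. Let $r_\sigma$ and $d_\sigma$ be the quantities $r$ and $d$ for $K/\sigma$ at $\theta/\sigma$.

**Theorem 5.** *In the model of this section, let $K$ be pairwise and $\theta\in K$. For each $\alpha\in(0,1)$, with probability at least $1-\alpha$,*
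$$\big(\lambda^*_{\hat\sigma}(X)-\|\delta_0(X)-\theta\|^2\big)^2\le C_\alpha\,\hat\sigma^4\big(1+d_{\hat\sigma}^{4/3}+d_{\hat\sigma}\sqrt{r_{\hat\sigma}}\big),$$
*where $C_\alpha$ depends only on $\alpha$. For the simple order,*
$$\frac{\hat\sigma^2\lambda^\uparrow(X/\hat\sigma)}{\|\delta_0(X)-\theta\|^2}\longrightarrow1$$
*in probability as $p\to\infty$, uniformly in $\theta\in K$, in $k\ge p$ and in the radial law.*

*Proof.* Let $B_\sigma$ be the set of $x$ for which the first inequality fails, with $\sigma$ in place of $\hat\sigma$ and $t$ in place of $C_\alpha$. By Theorem 1 and Markov's inequality, $P(\theta+\sigma Z\in B_\sigma)\le C/t$. Apply Lemma 6 with $\alpha/2$, and take $t$ large. The second claim follows in the same way from (11), by letting $p\to\infty$ and then $\alpha\to0$. □

**Comment**

Theorem 3 establishes optimality over the class of pairwise sets. A particular set may allow a better rate, as the simple order does. For the orthant of Ouassou and Rachdi (2013) one has $d\ge p/2$, so Theorem 1 gives no improvement there. On unbounded cones we do not claim that $\lambda^*$ improves on $\lambda^0$ at every point. The constants have not been optimized. For a general $K$, the matrices of Lemma 3 solve a convex feasibility problem whose computational cost we have not studied.

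## 4. Appendix

In the following lemma, the first identity is due to Stein (1981). The second is Theorem 2.1 of Bellec and Zhang (2021).

**Lemma 7.** *If $X\sim N_p(\theta,I_p)$ and $\delta:\mathbb R^p\to\mathbb R^p$ is Lipschitz, then*
$$E_\theta S(\delta)=0,\qquad E_\theta S(\delta)^2=E_\theta\big[\|\delta-\theta\|^2+\operatorname{tr}\{(\nabla\delta)^2\}\big].$$

The last lemma collects elementary properties of projections.

**Lemma 8.** *Let $K$ be closed and convex, let $\theta,a,b\in K$, and let $s\ge1$.*

*(i) $r\le d$ and $d/2\le\Phi(\theta)\le d$. The function $\Phi$ is continuous on $K$.*

*(ii) $\Phi(a)\le13\Phi(b)+\|a-b\|^2/24$.*

*(iii) With $v=\delta_0(\theta+sZ)-\theta$,*
$$E\|v\|^2\le s^2r,\qquad\operatorname{Var}\|v\|^2\le4s^4r,\qquad E[(\operatorname{div}\delta_0)(\theta+sZ)]\le2d.$$

**Proof of Lemma 8**

(i) Let $u=\delta_0(\theta+Z)-\theta$. The projection inequality gives $\|u\|^2\le\langle Z,u\rangle$, and $E\langle Z,u\rangle=d$ by Lemma 7. The supremum defining $\Phi(\theta)$ is attained at $u$, so $\Phi(\theta)=d-r/2$. Continuity follows by dominated convergence, since $\|u\|\le\|Z\|$.

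(ii) For $0<t\le1$ we have $t(K-b)\subset K-b$. Hence
$$E\sup_{w\in K-b}\{\langle Z,w\rangle-t\|w\|^2/2\}\le\Phi(b)/t.\tag{13}$$
Combine this with $\|y-a\|^2\ge\|y-b\|^2/13-\|a-b\|^2/12$ and $E\langle Z,a-b\rangle=0$.

(iii) The projection inequalities $\langle Z-u,v-u\rangle\le0$ and $\langle sZ-v,u-v\rangle\le0$ imply $\langle v-su,v-u\rangle\le0$. Hence $(\|v\|-s\|u\|)(\|v\|-\|u\|)\le0$, and so $\|v\|\le s\|u\|$.

The gradient of $\|v\|^2$ with respect to $Z$ has norm at most $2s\|v\|$. The variance bound follows from the Gaussian Poincaré inequality.

Finally, $\|v\|^2\le s\langle Z,v\rangle$. Stein's identity and (13) give
$$s\,E[(\operatorname{div}\delta_0)(\theta+sZ)]=E\langle Z,v\rangle\le2E\{\langle Z,v\rangle-\|v\|^2/(2s)\}\le2s\Phi(\theta)\le2sd.\qquad\square$$

**Proof of Lemma 4**

Write $N=N(a)$. The dyadic parent of a member of $\mathcal P(a)$ is never flat.

*Approximation.* For $I\in\mathcal P(a)$ with $|I|\ge2$, let $2I$ be $I$ extended by $|I|/2$ points on each side. Suppose that $2I$ meets $2I'$ and that $|I'|\le|I|/16$. Then the parent $I''$ of $I'$ satisfies $3I''\subset3I$, so it is flat, which is impossible. Each point therefore belongs to at most $8$ of the sets $2I$.

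The oscillation on $I$ of the monotone vector $a+u$ is at most the difference of its averages on the two halves of $2I\setminus I$. This difference is at most $|I|^{-1/2}(1+2\|u\|_{2I})$, where the subscript restricts the norm. The total variation $V_I$ of $u$ on $I$ is thus at most $2|I|^{-1/2}(1+\|u\|_{2I})$. For singletons, $V_I=0$. Consequently
$$\sum_{I\in\mathcal P(a)}|I|V_I^2\le64(N+\|u\|^2).\tag{14}$$
The pieces of $I$ that are not singletons have length at most $2|I|/J$. So $\|u-P_{a,J}u\|_I^2\le2|I|V_I^2/J$, and the first claim follows.

*Upper bound for $d$.* Let $\zeta_I\sqrt{|I|}$ be the largest absolute partial sum of $Z$ on $I$. By Doob's inequality, $E\zeta_I^2\le4$. Summation by parts gives
$$\sum_{i\in I}Z_iu_i\le\zeta_I\big(\|u\|_I+2\sqrt{|I|}\,V_I\big).$$
Take $u=\delta_0(a+Z)-a$. By (14) and the Cauchy–Schwarz inequality, $d(a)\le C\sqrt N\sqrt{N+r(a)}$. Since $r(a)\le d(a)$, we get $d(a)\le CN$.

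*Lower bound for $r$.* A closely related bound is in Shang (2026); we include a direct proof. Let $i\in I\in\mathcal P(a)$, $n=|I|$ and $\epsilon=1/(6\sqrt n)$. Put $a_j=-\infty$ for $j<1$ and $a_j=+\infty$ for $j>p$.

The parent of $I$ is not flat, so $a_{i+4n}-a_{i-4n}>(2n)^{-1/2}\ge4\epsilon$. By symmetry we may assume that $a_{i+4n}-a_i\ge2\epsilon$. Since $I$ is flat or a singleton, we also have $a_j\ge a_i-n^{-1/2}$ for $i-n<j\le i$. Hence, for $i\le l\le p$,
$$\sum_{j=i-n+1}^l(a_j-a_i-\epsilon)\ge\epsilon(l-i)-3\sqrt n .$$
Consider the two independent events
$$\sum_{j=i-n+1}^iZ_j\ge4\sqrt n,\qquad\min_{i\le l\le p}\sum_{j=i+1}^l(Z_j+\epsilon)\ge-\sqrt n .$$
The first has a fixed positive probability. The second has probability at least $1-e^{-1/3}$, by the maximal inequality for the martingale $\exp\{-2\epsilon\sum_{j=i+1}^l(Z_j+\epsilon)\}$.

On both events, the average of $a+Z$ over $\{i-n+1,\dots,l\}$ is at least $a_i+\epsilon$ for every $l\ge i$. The max–min formula for isotonic regression then gives $\delta_{0i}(a+Z)\ge a_i+\epsilon$. So coordinate $i$ contributes at least $c/|I|$ to the risk, and summing over $i$ gives $r(a)\ge cN$.

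Finally, the member of $\mathcal P(a)$ containing $i$ has length at most $i$. Thus $N\ge\sum_{i\le p}1/i\ge\log p$. □
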